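\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{insight}{Key insight}
\newtcolorbox{shadebox}{sharp corners,boxrule=0pt,colback=gray!8,colframe=gray!8}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}

\title{Greed is Tangent:\\A Short Proof of the Gradient Bound for Guided Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow or diffusion model can be guided by differentiating its entire ODE solve, or by differentiating only its prediction of the clean sample. The main theorem of Blasingame and Liu's \emph{Greed is Good} says that the two Jacobians differ by $\cO(h^2)$. We prove this in a few lines, by differentiating the two linear identities that define the model and integrating once. The original step size $h$ is infinite when the terminal noise is zero. Our argument gives the $\cO(h^2)$ estimate at every positive terminal noise, and the finite bound $\cO((1-t)^2)$ at zero noise. The condition it uses is automatic in the first case and necessary in the second. We also recover the companion theorems on greedy convergence and on Runge--Kutta gradients.
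\end{abstract}

\section{Introduction}
Training-free guidance steers a pretrained generative model with the gradient of a loss on its output. \emph{End-to-end guidance} \citep{benhamu} pulls this gradient back through the flow $\Phi_{t,1}$. \emph{Posterior}, or \emph{greedy}, \emph{guidance} \citep{chung} pulls it back through the target predictor $x_{1|t}$, which is far cheaper. \citet{bl}, hereafter BL, measure the cost of this substitution. Their Theorem~5.3, which we take as their main theorem, states that
\begin{equation}\label{eq:bl}
\|\nabla\Phi_{t,1}(x)-\nabla x_{1|t}(x)\|=\cO(h^2),\qquad h=\gamma_1-\gamma_t,
\end{equation}
where $\gamma_t$ is the signal-to-noise ratio.\footnote{We use the numbering of the NeurIPS 2025 version.} Their proof writes $\nabla x_{1|t}$ as a posterior covariance, derives an integral equation for $\nabla\Phi_{t,1}$ with exponential integrators, changes the variable to $\gamma$, expands the integrand, and converts the covariance back into a Jacobian.

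\begin{shadebox}
The greedy prediction is the endpoint of a curve that is \emph{tangent} to the true trajectory. This holds for every starting point, so the two Jacobians are tangent as well.
\end{shadebox}

\paragraph{Contributions.}
The tangency of the curves is known \citep[Appendix~B]{salimans}. We show that it gives a direct proof of the gradient bound (Theorem~\ref{thm:main}), with no covariance formula, integrating factor, change of variables, or theorem on numerical solvers. The proof applies to learned and non-Gaussian models too. We then show that its hypothesis is exactly what the bound requires (Proposition~\ref{prop:sharp}). Finally, we derive BL's Theorems~5.4 and~6.1 in the same spirit.

\section{Preliminaries}
An \emph{affine probability path} is $X_t=\alpha_tX_1+\sigma_tX_0$, with noise $X_0$ and data $X_1$ in $\R^d$. The schedule is smooth on $[0,1]$, with $\alpha_0=\sigma_1=0$, $\alpha_1=\sigma_0=1$, and $\dot\alpha_t>0>\dot\sigma_t$ on $(0,1)$. Put $\gamma_t=\alpha_t/\sigma_t$. The vector field $u_t$, the target predictor $x_{1|t}$ and the source predictor $x_{0|t}$ are related by
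\begin{equation}\label{eq:two}
x=\alpha_t\,x_{1|t}(x)+\sigma_t\,x_{0|t}(x),\qquad
u_t(x)=\dot\alpha_t\,x_{1|t}(x)+\dot\sigma_t\,x_{0|t}(x).
\end{equation}
For a learned model, \eqref{eq:two} is the rule for converting between parameterizations. At \emph{zero loss} we have $x_{i|t}(x)=\E[X_i\mid X_t=x]$, and \eqref{eq:two} results from conditioning $X_t$ and $\dot X_t$ on $X_t=x$. The flow then carries the law of $X_0$ to that of $X_t$ \citep{lipman}.

BL work with the \emph{Gaussian model}: zero loss, with $X_0\sim\mathcal N(0,I)$ independent of $X_1$. We include in this term that $\E\|X_1\|^2<\infty$, which their posterior covariance needs at $t=0$.

Fix a terminal time $T\in(0,1]$, and let $\Phi_{t,s}$ be the flow of $u$ from time $t$ to time $s$. Like BL, we assume throughout that it exists on the time interval considered. The symbol $\nabla$ denotes differentiation in $x$, and matrices carry the operator norm.

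\begin{assumption}\label{as:reg}
Both predictors and their Jacobians are continuous on $[0,T]\times\R^d$.
\end{assumption}

We use the textbook facts that $\Phi_{t,s}(x)$ is $\cC^1$ in $(t,s,x)$ when $u$ and $\nabla u$ are continuous, and $\cC^p$ when $u$ is $\cC^p$ \citep[Chapter~V]{hartman}. For a starting point $(t,x)$, write
\[
J_s=\nabla\Phi_{t,s}(x),\qquad A_s=(\nabla u_s)(\Phi_{t,s}(x)).
\]
Differentiating $\Phi_{t,s}(x)=x+\int_t^su_r(\Phi_{t,r}(x))\,\rmd r$ in $x$ gives $J_t=I$ and $\dot J_s=A_sJ_s$.

\section{An overview of the gradient bound}
Since $\sigma_1=0$, the step $h$ in \eqref{eq:bl} is infinite, and the literal statement is empty. Relatedly, BL's Assumption~B.1, that $\dot\sigma_t/\sigma_t$ is integrable, can hold only when the terminal noise is positive. There are two natural ways to give \eqref{eq:bl} content: stop at a time $T<1$, or keep $T=1$ and measure the step by $1-t$, as BL do in their Theorem~6.1.

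To treat both at once, define the \emph{greedy curve}
\begin{equation}\label{eq:G}
G_{t,s}(x)=\alpha_s\,x_{1|t}(x)+\sigma_s\,x_{0|t}(x),\qquad t\le s\le T.
\end{equation}
This is the DDIM update \citep{song}. At $T=1$ it ends at $G_{t,1}=x_{1|t}$. For $T<1$, \eqref{eq:two} gives
\[
\nabla G_{t,T}=\frac{\sigma_T}{\sigma_t}I+\sigma_T(\gamma_T-\gamma_t)\nabla x_{1|t},
\]
which is the first-order expression in BL's proof when the terminal noise is not set to zero.

\begin{shadebox}
\textbf{Problem statement.} Show that $\|\nabla\Phi_{t,T}(x)-\nabla G_{t,T}(x)\|$ is $\cO(h^2)$ with $h=\gamma_T-\gamma_t$. At $T=1$, where this is \eqref{eq:bl}, show that it is in fact $\cO((1-t)^2)$.
\end{shadebox}

\section{A tangent perspective on guidance}
\begin{shadebox}
\begin{insight}
The two identities in \eqref{eq:two} say that $s\mapsto G_{t,s}(x)$ and $s\mapsto\Phi_{t,s}(x)$ have the same position and the same velocity at $s=t$.
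\end{insight}
\end{shadebox}

Differentiating these identities in $x$ is the whole proof.

\begin{shadebox}
\begin{theorem}[End-to-end versus greedy gradients]\label{thm:main}
Let Assumption~\ref{as:reg} hold and let $K\subset\R^d$ be compact. There is a constant $C$ such that, whenever $t\in[0,T)$ and $x\in K$ satisfy
\begin{equation}\label{eq:L}
\|A_s-A_T\|\le L\,(T-s)\quad\text{for all }s\in[t,T],\tag{L}
\end{equation}
we have, with $h=\gamma_T-\gamma_t$,
\[
\|\nabla\Phi_{t,T}(x)-\nabla G_{t,T}(x)\|\le(C+2L)(T-t)^2=\cO(h^2).
\]
For $T=1$ this reads $\|\nabla\Phi_{t,1}(x)-\nabla x_{1|t}(x)\|\le(C+2L)(1-t)^2$.
\end{theorem}
\end{shadebox}

\begin{proof}
Put $P=\nabla x_{1|t}(x)$, $Q=\nabla x_{0|t}(x)$ and $E_s=J_s-\alpha_sP-\sigma_sQ$. We must bound $E_T$. Differentiating \eqref{eq:two} gives
\[
I=\alpha_tP+\sigma_tQ,\qquad A_t=\dot\alpha_tP+\dot\sigma_tQ.
\]
By the first identity $E_t=0$. By the second,
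\[
\dot E_s=(A_s-A_t)+A_s(J_s-J_t)-(\dot\alpha_s-\dot\alpha_t)P-(\dot\sigma_s-\dot\sigma_t)Q.
\]
The quantities $A_s,\dot J_s,\ddot\alpha_s,\ddot\sigma_s,P,Q$ are continuous, hence bounded, for $0\le t\le s\le T$ and $x\in K$. So the last three terms are uniformly $\cO(s-t)$, and
\begin{equation}\label{eq:key}
\Big\|E_T-\int_t^T(A_s-A_t)\,\rmd s\Big\|\le C(T-t)^2.
\end{equation}
By \eqref{eq:L} the integrand has norm at most $2L(T-t)$, which proves the inequality.

Finally, $T-t=\cO(h)$. This is trivial for $T=1$. For $T<1$, the ratio $h/(T-t)$ is positive and continuous on $[0,T)$ and tends to $\dot\gamma_T>0$.
\end{proof}

\section{Is anything lost?}\label{sec:lost}
Condition \eqref{eq:L} holds whenever $\nabla u$ is locally Lipschitz in $(t,x)$, because trajectories starting in $K$ stay in a compact set and have bounded speed. BL use regularity of this kind when they expand their integrand with remainder $\cO(\gamma-\gamma_t)$. The next result verifies our hypotheses in their setting, and shows that \eqref{eq:L} excludes no trajectory on which the bound is true. The proofs for this section are in Appendix~\ref{app:lost}.

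\begin{shadebox}
\begin{proposition}[Validity and necessity of the hypothesis]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For the Gaussian model and any $T<1$, Assumption~\ref{as:reg} holds, and \eqref{eq:L} holds with one $L$ for all $t<T$ and $x\in K$.
\item[(b)] The same is true for $T=1$ if $\dot\sigma_1\ne0$ and $u$, $\nabla u$, $\partial_t\nabla u$ are continuous on $[0,1]\times\R^d$.
\item[(c)] For any model satisfying Assumption~\ref{as:reg}, let $(x_t)_{0\le t\le T}$ be a trajectory. If $\|\nabla\Phi_{t,T}(x_t)-\nabla G_{t,T}(x_t)\|=\cO((T-t)^2)$, then \eqref{eq:L} holds along it for some $L$.
\end{enumerate}
\end{proposition}
\end{shadebox}

\begin{remark}
BL assume $u\in\cC^{1,1}([0,1]\times\R^d)$, meaning one derivative in each argument. If this includes the mixed derivative, it is the regularity in (b). If it does not, the quadratic bound at $T=1$ is false: Appendix~\ref{app:examples} gives a Gaussian model with $u\in\cC^1$ and an error of exact order $(1-t)^{3/2}$. That appendix also shows that the exponent $2$ is optimal, and that $G_{t,T}$ cannot be replaced by $x_{1|t}$ when $T<1$.
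\end{remark}

\subsection{Dynamics and convergence}
Let $\cL\in\cC^1(\R^d)$ be the guidance function and $g=\nabla\cL(\Phi_{t,T}(x))$. BL also phrase their theorem in terms of the response of the output to an end-to-end step and to a greedy step, namely
\[
\delta\Phi=-J_TJ_T^\top g,\qquad \delta^{\mathcal G}\Phi=-J_T\,\nabla G_{t,T}(x)^\top g.
\]
Part (a) below is that formulation, and part (b) is their Theorem~5.4.

\begin{shadebox}
\begin{corollary}[Dynamics and convergence of greedy guidance]\label{cor:dyn}
Let Assumption~\ref{as:reg} hold. The following estimates are uniform in $t<T$ and $x\in K$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:L} with a fixed $L$, we have $\|\delta\Phi-\delta^{\mathcal G}\Phi\|=\cO((T-t)^2)$.
\item[(b)] If $u\in\cC^1$, then $\|\Phi_{t,T}(x)-G_{t,T}(x)\|=\cO((T-t)^2)$. Consequently, if $x^{(n)}\in K$ and $G_{t,T}(x^{(n)})\to x^*$, then $\limsup_n\|\Phi_{t,T}(x^{(n)})-x^*\|=\cO((T-t)^2)$.
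\end{enumerate}
\end{corollary}
\end{shadebox}

\begin{remark}
An implemented greedy step evaluates $\nabla\cL$ at $G_{t,T}(x)$ rather than at $\Phi_{t,T}(x)$. By (b), this adds only $\cO((T-t)^2)$ when $\nabla\cL$ is locally Lipschitz.
\end{remark}

\section{Beyond tangency}
BL's Theorem~6.1 treats higher-order solvers by differentiating each Runge--Kutta stage and matching the result with the same solver applied to an augmented ODE. This computation can be skipped too.

\begin{shadebox}
\begin{insight}
Contact of any order between two smooth families of curves survives differentiation in the starting point.
\end{insight}
\end{shadebox}

\begin{shadebox}
\begin{theorem}[Gradients of one-step methods]\label{thm:rk}
Let $p\ge1$ be an integer, and let $\Psi_{t,s}(x)=x+(s-t)\psi(t,s,x)$ for $0\le t\le s\le1$. Suppose that $u,\nabla u,\psi,\nabla\psi$ are $\cC^p$. Suppose also that $\Psi$ has order $p$: for each $t<1$ and $x$, $\Phi_{t,s}(x)-\Psi_{t,s}(x)=\cO((s-t)^{p+1})$ as $s\downarrow t$. Then, uniformly in $t\le s$ and in $x$ from a compact set,
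\[
\|\nabla\Phi_{t,s}(x)-\nabla\Psi_{t,s}(x)\|=\cO((s-t)^{p+1}).
\]
\end{theorem}
\end{shadebox}

The proof is in Appendix~\ref{app:rk}. For an explicit Runge--Kutta method with nodes in $[0,1]$, the regularity of $\psi$ follows from that of $u$ by the chain rule, and $s=1$ gives BL's statement. The hypothesis on $u$ says that the augmented ODE has a $\cC^p$ right-hand side. This is the standard hypothesis of the local error estimate that BL apply to that ODE.

\section{Conclusion}
The quadratic agreement between greedy and end-to-end gradients follows from the two identities \eqref{eq:two}. Along a trajectory of a model satisfying Assumption~\ref{as:reg}, it holds exactly when the Jacobian of the vector field approaches its terminal value at least linearly.

\appendix
\section*{Organization of the appendix}
Appendix~\ref{app:related} credits earlier work. Appendix~\ref{app:lost} contains the proofs and examples for Section~\ref{sec:lost}, and Appendix~\ref{app:rk} proves Theorem~\ref{thm:rk}. Appendix~\ref{app:lim} lists limitations. The proof of Theorem~\ref{thm:main} uses none of this material.

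\section{Related works}\label{app:related}
\paragraph{Tangency of the greedy curve.}
\citet[Appendix~B]{salimans} differentiate the DDIM update in its end time and find that it follows the probability flow to first order. The same picture underlies the natural Euler samplers of \citet{liu}. Our proof rests on this idea. What we add is its use on the Jacobians, the expansion \eqref{eq:key}, and the resulting necessary and sufficient condition.

\paragraph{The predictor as an Euler step.}
\citet{karras} observe that in suitable coordinates the tangent line of a trajectory points at the denoiser output. \citet{zhang} expands this identity and shows that the linear terminal error cancels, which is the mechanism of Corollary~\ref{cor:dyn}(b). \citet{brosse} give a distribution-free quadratic $L^2$ bound for one step at positive noise. These bounds concern states or their laws. \citet[Proposition~D.1]{huang} identify the denoiser with one Euler step for the linear schedule, and so view posterior guidance as an Euler approximation of guidance through the flow map.

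\paragraph{Derivatives of numerical flows.}
Error estimates for the derivatives of one-step methods are classical \citep{garay}, and we claim no novelty for Theorem~\ref{thm:rk} or the principle behind it. One could assemble another proof of the gradient bound by rescaling space and time until the predictor is an Euler step, and then invoking such an estimate. Theorem~\ref{thm:main} needs neither step, and asks for less smoothness. We know of no shorter proof in the literature.

\section{Is anything lost?}\label{app:lost}
\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
(a) Put $z=(x-\alpha_tX_1)/\sigma_t$ and $w=e^{-\|z\|^2/2}$. By Bayes' rule, $x_{1|t}(x)=\E[X_1w]/\E[w]$. On $[0,T]$ we have $\sigma_t\ge\sigma_T>0$, and
\[
\nabla z=I/\sigma_t,\qquad \partial_tz=-(\dot\alpha_tX_1+\dot\sigma_tz)/\sigma_t.
\]
A polynomial in $z$ times $w$ is bounded. Hence each derivative of $w$ of order at most two in $x$ and at most one in $t$ is bounded by a constant times $1+\|X_1\|$. By dominated convergence, $\E[X_1w]$ and $\E[w]>0$ have these derivatives, and they are continuous. The same then holds for $x_{1|t}$, for $x_{0|t}=(x-\alpha_tx_{1|t})/\sigma_t$, and for $u$. So Assumption~\ref{as:reg} holds and $\nabla u$ is $\cC^1$, which gives \eqref{eq:L}.

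(b) The function $W_t=\dot\alpha_t\sigma_t-\alpha_t\dot\sigma_t$ is positive on $(0,1]$, and solving \eqref{eq:two} gives
\begin{equation}\label{eq:solve}
x_{1|t}(x)=\frac{\sigma_tu_t(x)-\dot\sigma_tx}{W_t},\qquad
x_{0|t}(x)=\frac{\dot\alpha_tx-\alpha_tu_t(x)}{W_t}.
\end{equation}
Together with (a) near $t=0$, this gives Assumption~\ref{as:reg}. By independence,
\[
u_1(X_1)=\E[\dot\alpha_1X_1+\dot\sigma_1X_0\mid X_1]=\dot\alpha_1X_1\quad\text{almost surely.}
\]
The law of $X_1$ is the image of a Gaussian under the diffeomorphism $\Phi_{0,1}$, so it has full support. Thus $u_1(x)=\dot\alpha_1x$ everywhere, and $\nabla u_1$ is constant. With $y=\Phi_{t,s}(x)$ we get
\[
\|A_s-A_1\|=\|\nabla u_s(y)-\nabla u_1(y)\|\le(1-s)\sup_{0\le r\le1}\|\partial_r\nabla u_r(y)\|.
\]
The points $y$ range over a compact set, so \eqref{eq:L} follows.

(c) Let $A_s=\nabla u_s(x_s)$ and $\bar A_t=(T-t)^{-1}\int_t^TA_s\,\rmd s$. Inequality \eqref{eq:key} was proved without \eqref{eq:L}, and the integral in it equals $(T-t)(\bar A_t-A_t)$. Taking $K$ to be the trajectory, the hypothesis therefore gives $\bar A_t-A_t=\cO(T-t)$. It follows that
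\[
\frac{\rmd}{\rmd t}\bar A_t=\frac{\bar A_t-A_t}{T-t}
\]
is bounded. By continuity $\bar A_t\to A_T$ as $t\to T$, so $\bar A_t-A_T=\cO(T-t)$. Subtracting the two estimates gives $A_t-A_T=\cO(T-t)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dyn}}
\begin{proof}
(a) The difference is $-J_TE_T^\top g$, and $J_T$ and $g$ are bounded. Apply Theorem~\ref{thm:main}.

(b) Let $e_s=\Phi_{t,s}(x)-G_{t,s}(x)$. By \eqref{eq:two}, $e_t=\dot e_t=0$. Moreover
\[
\ddot e_s=\big(\partial_su_s+(\nabla u_s)u_s\big)(\Phi_{t,s}(x))-\ddot\alpha_s\,x_{1|t}(x)-\ddot\sigma_s\,x_{0|t}(x)
\]
is uniformly bounded. Taylor's theorem gives $e_T=\cO((T-t)^2)$, and the triangle inequality gives the last claim.
\end{proof}

\begin{remark}
Suppose that $u$ is globally Lipschitz in $x$, uniformly in $t$, and that $W_T\ne0$. Then the restriction $x^{(n)}\in K$ is unnecessary for $t$ near $T$. Indeed, by \eqref{eq:solve} the predictors grow at most linearly, so $\|G_{t,T}(x)-x\|\le(1+\|x\|)/2$ for such $t$. Hence $\|x\|\le2\|G_{t,T}(x)\|+1$, and the sequence eventually lies in the ball of radius $2\|x^*\|+2$.
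\end{remark}

\subsection{Two examples}\label{app:examples}
Take the Gaussian model with $d=1$, $\alpha_t=t$ and $\sigma_t=1-t$. Let the data density be proportional to $f(x)e^{-x^2/2}$, where $f(x)=1+c|x|^{3/2}$ and $c\in\{0,1\}$. Put
\[
\nu_t=\sqrt{t^2+(1-t)^2},\qquad m=tx/\nu_t^2,\qquad \varepsilon=(1-t)/\nu_t .
\]
The posterior of $X_1$ given $X_t=x$ is $\mathcal N(m,\varepsilon^2)$ reweighted by $f$. With $Z\sim\mathcal N(0,1)$, this gives
\[
x_{1|t}(x)=m+\varepsilon R,\qquad
u_t(x)=\frac{2t-1}{\nu_t^2}\,x+\frac{R}{\nu_t},\qquad
R=\frac{\E[Zf(m+\varepsilon Z)]}{\E[f(m+\varepsilon Z)]}.
\]
Since $f\ge1$ is $\cC^1$ and $f,f'$ grow polynomially, $u$ is $\cC^1$ on $[0,1]\times\R$. So are $x_{1|t}$ and $x_{0|t}=x-tu_t$. Gaussian integration by parts and $|f'|\le\frac32f$ give $|R|\le\frac32\varepsilon$. Thus $u$ grows at most linearly, and the flow exists on $[0,1]$.

\paragraph{Smooth data ($c=0$).}
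Here $R=0$, so $\nabla\Phi_{t,T}=\nu_T/\nu_t$ and $\nabla x_{1|t}=t/\nu_t^2$. As $t\to1$,
\[
\nabla\Phi_{t,1}-\nabla x_{1|t}=\frac{(1-t)^2}{\nu_t^2(\nu_t+t)}\sim\frac{(1-t)^2}{2},
\]
so the exponent $2$ is optimal. For $\frac12<T<1$, the difference $\nabla\Phi_{t,T}-\nabla x_{1|t}$ tends to $1-T/\nu_T^2\ne0$ as $t\to T$. So $x_{1|t}$ cannot stand in for $G_{t,T}$ at positive terminal noise.

\paragraph{Rough data ($c=1$).}
As $f$ is even, $x_t\equiv0$ is a trajectory. Along it, with $\mu=\E|Z|^{3/2}$,
\[
A_t=\frac{2t-1}{\nu_t^2}+\frac{t}{\nu_t^3}\cdot\frac{\frac32\mu\,\varepsilon^{1/2}}{1+\mu\,\varepsilon^{3/2}}
=1+\tfrac32\mu(1-t)^{1/2}+\cO(1-t).
\]
Substituting in \eqref{eq:key} gives
\[
\nabla\Phi_{t,1}(0)-\nabla x_{1|t}(0)=-\tfrac12\mu(1-t)^{3/2}+\cO((1-t)^2).
\]
For this schedule $x_{1|t}$ is the Euler step to time $1$. So the example also shows that $u\in\cC^1$ would not suffice in Theorem~\ref{thm:rk}, even for $p=1$.

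\section{Beyond tangency}\label{app:rk}
\subsection{Proof of Theorem~\ref{thm:rk}}
\begin{proof}
Write $\Phi_{t,s}(x)-\Psi_{t,s}(x)=(s-t)F(t,s,x)$, where, with $r=t+\theta(s-t)$,
\[
F(t,s,x)=\int_0^1u_r(\Phi_{t,r}(x))\,\rmd\theta-\psi(t,s,x).
\]
The pair $(\Phi,\nabla\Phi)$ solves an ODE with a $\cC^p$ right-hand side, so $F$ and $\nabla F$ are $\cC^p$. For $t<1$, order $p$ means that $\partial_s^jF(t,s,x)$ vanishes at $s=t$ for all $j<p$ and all $x$. Differentiate this in $x$. Since $j+1\le p$, the derivatives commute, so $\partial_s^j\nabla F$ also vanishes at $s=t$. Taylor's theorem now gives
\[
\|\nabla F(t,s,x)\|\le\frac{(s-t)^p}{p!}\,\sup\|\partial_s^p\nabla F\|,
\]
where the supremum is over $0\le t\le s\le1$ and the given compact set. Multiplying by $s-t$ finishes the proof.
\end{proof}

\section{Limitations}\label{app:lim}
Like BL, we assume at $T=1$ that the vector field is regular up to the endpoint. This excludes zero-loss models of data on a lower-dimensional set, although every $T<1$ is covered for them. For schedules with $\dot\sigma_1=0$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}(a),(c) still apply. For the finite bound at $T=1$ with such a schedule, however, we assume regularity of the predictors and \eqref{eq:L} rather than deriving them from regularity of $u$. Finally, the constants depend on the model, so the bound does not say that greedy gradients are accurate early in sampling.

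\end{document}
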